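\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newenvironment{remark}{\par\smallskip{\bf Remark.}\ }{\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title{The Accuracy of Che's Approximation in Feed-Forward Networks of LRU Caches under Shot Noise Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traverso et al.\ computed the hit probability of an LRU cache under the Shot Noise Model (SNM), assuming Che's approximation. The assumption was later justified for one cache. We remove it for every finite feed-forward network of LRU caches with leave-copy-everywhere replication. The network and the traffic law are fixed, and the cache sizes grow in proportion to the arrival rate $\gamma$ of new contents. If the mean request volume is finite, the error of the approximation tends to zero. If, in addition, the popularity profile is bounded and non-increasing, or has bounded variation while volumes have finite variance, the error is $O(\gamma^{-1}+\gamma^{-1/2}e^{-\kappa\gamma\Delta^2})$. Here $\kappa>0$ is a constant and $\Delta$ is the smallest distance between the characteristic times of two caches on a common route. When these times stay apart, a whole network is therefore approximated to the same order as a single cache. Neither term can be dropped: for two caches in tandem we prove a lower bound that matches the second term, up to its constants.
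\end{abstract}

\section{Introduction}

A cache in a content delivery network seldom works alone. Its misses go to a parent, which merges them with the misses of other caches and forwards its own misses in turn. To dimension such a system one needs the hit probability at every level, under traffic in which contents appear, attract requests for a while, and fade.

The Shot Noise Model of Traverso et al.~\cite{TAG}, proposed independently in~\cite{OKSC}, describes this kind of traffic. Theorem~1 of~\cite{TAG} gives the hit probability of a single Least Recently Used (LRU) cache under the SNM. It rests on Che's approximation~\cite{Fagin,Che}, which replaces the random eviction time by a constant, the \emph{characteristic time}. In this paper we extend that theorem to feed-forward networks, and we replace the assumption by an error bound.

\subsection{The gap between one cache and a network}

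For one cache the approximation is well understood. With a fixed catalogue, it has been justified under various hypotheses in~\cite{Fagin,HO,FRR,JNT}, and a recent limit theorem treats workloads of language model servers~\cite{GSY}. Under the SNM, Leonardi and Torrisi~\cite{LT} proved limit theorems for the eviction time and an error estimate. Olmos, Graham and Simonian~\cite{OGS} showed, under a smoothness condition, that the error is $O(1/C)$ when the cache size $C$ grows in proportion to $\gamma$, and they computed the coefficient of $1/C$. These two papers are the closest to ours.

The analyses of networks start from an approximation. Some treat miss streams as Poisson processes, with or without a correction~\cite{RKT,GLM}, \cite[Appendix~B]{TAG}. Others study networks of timer-based caches, which can be solved exactly for suitable inputs~\cite{FNNT,BGSC}. Leonardi and Torrisi~\cite{LT} bound the hit probability of a tandem from above and below, but they assume Che's approximation to do so. The miss stream of a single LRU cache with a fixed catalogue is described asymptotically in~\cite{JK}. We know of no earlier error bound for a network of actual LRU caches under the SNM.

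The single-cache proofs in~\cite{LT,OGS} use two facts. The number of distinct contents seen in a time window is Poisson, and it is independent of a tagged content. Neither fact is available behind the first cache. There, a request for one content changes the eviction times of others, which changes their misses, and the effect spreads downstream.

\subsection{Paper contributions}

We consider a fixed feed-forward network and a fixed traffic law, with cache sizes proportional to $\gamma$.
{\bf (C1)} We prove that Che's approximation is asymptotically exact whenever the mean request volume is finite. The popularity profiles are arbitrary and may differ between ingress points (Theorem~\ref{th:main}(a)).
{\bf (C2)} We bound the error by $O(\gamma^{-1}+\gamma^{-1/2}e^{-\kappa\gamma\Delta^2})$ under a regularity condition. The uniform, exponential and power-law profiles of~\cite{TAG} satisfy it, even with volumes of infinite variance (Theorem~\ref{th:main}(c)).
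{\bf (C3)} We identify a \emph{resonance} that has no single-cache analogue. For a tandem with equal characteristic times and a positive, bounded, non-increasing profile, the error has exact order $\gamma^{-1/2}$ (Theorem~\ref{th:res}).
{\bf (C4)} We give the limiting hit probabilities of two-level trees explicitly (Corollary~\ref{cor:tree}).

Several ideas are borrowed. Replacing a cache network by a timer network goes back to~\cite{Che,FNNT}. Tagging a content, and viewing LRU as a cache with a random timer, is the method of~\cite{LT,OGS}. A bias of order $1/N$ alongside fluctuations of order $N^{-1/2}$ is familiar from smooth mean-field models~\cite{Gast}. We also use the standard leave-one-out and Lindeberg replacement arguments. The new steps are a bound on the influence of one content on the whole network (Lemma~\ref{lem:infl}) and an expansion with respect to time-varying timers (Lemma~\ref{lem:exp}).

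\section{Shot noise traffic in a cache network}

\subsection{The network}

The caches are numbered $1,\dots,n$, and node $n+1$ is a repository that stores everything. Cache $v$ holds $C_v$ contents. There are finitely many \emph{routes}. Each is a non-empty increasing sequence of caches followed by the repository, and each cache lies on some route. This covers trees and, more generally, any routing without directed cycles.

A request travels along its route, without delay, up to the first node that holds the content. It \emph{hits} at that node, and it \emph{visits} all nodes of the route up to and including that one. Each visited cache inserts or refreshes the content. Thus cache $v$ always holds the $C_v$ contents that visited it most recently.

\subsection{The traffic}

Contents are born at the points of a Poisson process of rate $\gamma$ on $\mathbb R$. They carry i.i.d.\ marks $h=(h_r)_r$, where each $h_r$ is a non-negative function vanishing on $(-\infty,0)$. Given its mark, a content born at $\tau$ is requested on the routes $r$ according to independent Poisson processes of intensities $h_r(t-\tau)$. Put
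\[
h_+=\sum_r h_r,\qquad V=\int h_+(t)\,dt,\qquad U=V+\sum_r \TV(h_r),
\]
where $\TV$ is the total variation on $\mathbb R$. We always assume that $\E[V]<\infty$ and that $\E\int h_r>0$ for each $r$. The rates of convergence need one of two further conditions:
\begin{itemize}
\item[(H1)] $\E[U]<\infty$.
\item[(H2)] Either $\E[U]<\infty$ and every $h_r$ is a.s.\ non-increasing on $[0,\infty)$, or $\E[U^2]<\infty$.
\end{itemize}

The model of~\cite{TAG} is $h_r=Vp_r\lambda$. Here $\lambda$ is a probability density, and the possibly random fractions $p_r$ express geographical locality. Then $U=V(1+\TV(\lambda))$. Hence (H2) holds for every bounded non-increasing $\lambda$, and for finitely many classes of such profiles, with no moment condition beyond $\E[V]<\infty$.

A \emph{one-timer} is a content with exactly one request. The one-timers of each route form a homogeneous Poisson process of rate at least $\gamma\rho$, where
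\[
\rho=\min_r \E\Big[e^{-V}\int h_r\Big]>0 .
\]
They visit every cache on their route. Each cache has therefore seen infinitely many contents before any given time, and the stationary network is defined by induction on $v$. Let $p_{r,v}$ be the stationary probability that a request uses route $r$ and hits at $v$. It is the mean number of such requests per unit time, divided by $\gamma\E[V]$.

\subsection{Che's approximation for a network}

Let $a=(a_v(t))_{v\le n}$ be positive functions, called \emph{timers}. The \emph{run} of a content under $a$ is defined by the following rule: a request that visits cache $v$ at time $t$ hits there if and only if the same content visited $v$ during $[t-a_v(t),t)$. A run involves no other content.

Take constant timers $T=(T_v)$ and run one content born at time $0$. Let $G_{v,i}$ be the time between its $(i-1)$th and $i$th visits to $v$, with $G_{v,1}=\infty$. Summing over its visits to $v$, set
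\begin{equation}\label{eq:g}
g_v(s)=\E\sum_i\min(s,G_{v,i})=\int_0^\infty\Pp\{\text{the content visits $v$ in }[t-s,t)\}\,dt .
\end{equation}
This function depends only on $T_1,\dots,T_{v-1}$. It is concave, it vanishes at $0$, and its slope lies in $[\rho,\E[V]]$. So the equations
\begin{equation}\label{eq:T}
C_v=\gamma\, g_v(T_v),\qquad v=1,\dots,n,
\end{equation}
determine the characteristic times $T_v$ uniquely, one after another. With these timers, define
\begin{equation}\label{eq:phat}
\hat p_{r,v}=\frac{\E[\text{number of requests of the content on route $r$ that hit at }v]}{\E[V]} .
\end{equation}
For one cache with $h=V\lambda$, write $\phi_V(z)=\E[e^{zV}]$ and $\Lambda(t)=\int_{t-T}^t\lambda$. Then \eqref{eq:T} and \eqref{eq:phat} read
\[
C=\gamma\int_0^\infty\big[1-\phi_V(-\Lambda(t))\big]dt,\qquad
\hat p=1-\int_0^\infty\lambda(t)\frac{\phi_V'(-\Lambda(t))}{\E[V]}\,dt ,
\]
which are the formulas of~\cite[Theorem~1]{TAG}.

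\section{Analysis of LRU networks under SNM}

\subsection{Main result}

Fix $0<c_-\le c_+$. We consider all $\gamma\ge1$ and all integer sizes with
\begin{equation}\label{eq:range}
c_-\gamma\le C_v\le c_+\gamma,\qquad v=1,\dots,n.
\end{equation}
The positive constants $K$ and $\kappa$ depend only on the network, the law of $h$, and $c_\pm$. Let
\[
\Delta=\min\{|T_u-T_v|:\ u\ne v\text{ are caches on a common route}\},
\]
with $\Delta=\infty$ if there is no such pair.

\begin{theorem}\label{th:main}
Consider a feed-forward network of LRU caches under SNM traffic, with $\E[V]<\infty$ and sizes satisfying \eqref{eq:range}. For every route $r$ and every cache $v$ on it, the following hold.
\begin{itemize}
\item[(a)] $p_{r,v}-\hat p_{r,v}\to0$ as $\gamma\to\infty$, uniformly in the sizes.
\item[(b)] Under (H1), $|p_{r,v}-\hat p_{r,v}|\le K/\sqrt\gamma$.
\item[(c)] Under (H2),
\begin{equation}\label{eq:main}
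|p_{r,v}-\hat p_{r,v}|\le K\Big(\frac1\gamma+\frac{e^{-\kappa\gamma\Delta^2}}{\sqrt\gamma}\Big).
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
The times $T_v$ depend on the sizes and on $\gamma$ only through the ratios $C_v/\gamma$. If these ratios are fixed and $\Delta>0$, the bound \eqref{eq:main} is $O(1/C_v)$. Ties between caches that share no route, such as the leaves of a symmetric tree, are harmless. The constant $K$ is not explicit, and it may grow with the size of the network.
\end{remark}

\begin{remark}
The term $1/\gamma$ is needed even for one cache. Let $m=g_1'$ be twice continuously differentiable, and fix $C/\gamma$. By~\cite[Theorem~7]{OGS}, the error is $e/C+o(1/C)$, where $e$ is a non-zero multiple of $(\log m)''(T_1)$. For constant $V$ and $\lambda(t)=e^{-t}$, we have $m(t)=(1-e^{-V(1-e^{-t})})/(1-e^{-t})$. Its logarithm is bounded and not constant on $(0,\infty)$, hence not affine. So $e\neq0$ for an interval of values of $C/\gamma$.
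\end{remark}

\subsection{The resonant regime}

The second term in \eqref{eq:main} is needed as well. Consider a tandem, that is, two caches on a single route, and drop the index $r$.

\begin{theorem}\label{th:res}
Let $h=V\lambda$ with $0<\E[V]<\infty$, where the fixed density $\lambda$ is bounded, non-increasing and strictly positive on $[0,\infty)$. Suppose that the sizes of the tandem satisfy \eqref{eq:range} and that $T_2\le T_1$. Then $\hat p_2=0$, whereas
\[
p_2\ \ge\ \kappa\,\frac{e^{-K\gamma\Delta^2}}{\sqrt\gamma}-\frac K\gamma .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:res}.
\end{IEEEproof}

\begin{remark}
Fix $C_1/\gamma$ and take $C_2=\lfloor\gamma T_1g_1'(T_1)\rfloor$. Then $T_2\le T_1$ and $\Delta=O(1/\gamma)$, so the two theorems give $p_2-\hat p_2=\Theta(\gamma^{-1/2})$. The reason is that the second cache produces hits only while its fluctuating eviction time exceeds that of the first. Fluctuations of opposite sign then no longer cancel.
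\end{remark}

\subsection{Two-level trees}

Let the leaves be $\ell=1,\dots,n-1$ and let the root be $n$. We denote the route through leaf $\ell$ and the root by $\ell$. Leaves are solved as single caches. Given $h$, define
\begin{align*}
\mu_\ell(t)&=h_\ell(t)\exp\Big(-\int_{t-T_\ell}^th_\ell\Big),\\
Q_\ell(s,t)&=1+\sum_{k\ge1}(-1)^k\int_{\substack{s\le t_1<\dots<t_k<t\\ t_{i+1}-t_i>T_\ell}}\ \prod_{i=1}^k\mu_\ell(t_i)\,dt_i .
\end{align*}
The sum has finitely many non-zero terms, and $Q_\ell(s,t)=1$ for $t\le s$.

\begin{corollary}\label{cor:tree}
For a two-level tree, the quantities at the root in Theorem~\ref{th:main} are given by
\begin{align*}
C_n&=\gamma\int_0^\infty\E\Big[1-\prod_\ell Q_\ell(t-T_n,t)\Big]dt,\\
\hat p_{\ell,n}&=\frac1{\E[V]}\int_0^\infty\E\Big[\mu_\ell(t)\Big(1-Q_\ell(t-T_n,t-T_\ell)\prod_{j\ne\ell}Q_j(t-T_n,t)\Big)\Big]dt .
\end{align*}
\end{corollary}
\begin{IEEEproof}
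Given $h$, the miss streams of the leaves in the run under $T$ are independent. A request at $t$ misses at $\ell$ if and only if route $\ell$ has no request in $[t-T_\ell,t)$. So the joint density of misses at $t_1<\dots<t_k$ is $\prod_i\mu_\ell(t_i)$ if all spacings exceed $T_\ell$, and zero otherwise. By inclusion--exclusion, $Q_\ell(s,t)$ is the probability of no miss in $[s,t)$. This gives the first formula. A miss at $t$ excludes misses of the same leaf in $[t-T_\ell,t)$, and it is independent of the earlier ones. This gives the second.
\end{IEEEproof}

\begin{remark}
For such trees, the improved approximation of~\cite[Appendix~B]{TAG} amounts to replacing $Q_\ell(s,t)$ by $\exp(-\int_s^t\mu_\ell)$. This substitution is not asymptotically exact. In the tandem of the previous remark, the inequality $1-e^{-z}<z$ shows that it yields a second characteristic time whose limit exceeds $T_1$. It then predicts a positive limiting hit probability at the second cache, while $p_2\to0$.
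\end{remark}

\section{Conclusions}

For a fixed feed-forward LRU network under SNM traffic, with sizes proportional to $\gamma$, we have shown that: i) the hit probabilities are asymptotically those of one content running through a network of timers; ii) under (H2), the error is $O(1/\gamma)$ when the characteristic times along each route stay apart; iii) the error can have order $\gamma^{-1/2}$ when two of them meet. Our proofs do not cover cyclic routing, other replication rules, or networks that grow with $\gamma$.

\appendices
\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We write the LRU network as a timer network with random timers, and we show that these timers concentrate around $T$. This gives (a) and (b). For (c), we show that a content can be decoupled from the timers at cost $O(1/\gamma)$, and we then expand around $T$.

\subsection{Preliminaries}

The constants $K,\kappa$ may change from line to line. They may also depend on a fixed bounded interval $I$ or a fixed integer $k$. Put
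\[
\eta=\frac{c_-}{6\E[V]},\qquad T^*=\frac{c_+}{\rho}+\eta,\qquad\text{so that}\quad 6\eta\le T_v\le T^*-\eta .
\]
Timers are \emph{admissible} if $|a_v(t)-T_v|\le\eta$ for all $v,t$. Let $I^+$ be the interval $I$ enlarged by $(n+1)T^*$ on each side, and let $I_0=[-T^*,1]^+$.

We identify a content $x$ with the finite set of its requests $(t,r)$, and write $x_I$ for its restriction to $I$. The non-empty contents form a Poisson process $\Pi$. Its mean measure is $\gamma\nu$, where $\nu$ is the law of a content born at $\tau$, integrated over $\tau$ and restricted to non-empty contents. The measure $\nu$ is shift invariant, and
\begin{equation}\label{eq:mass}
\nu\{x_I\neq\emptyset\}\le\int|x_I|\,\nu(dx)=\E[V]\,|I| .
\end{equation}
All request times are a.s.\ distinct, and we ignore ties throughout.

For a Poisson process $P$ with mean measure $\mu$ and a function $F\ge0$, the Mecke formula~\cite[Chapter~4]{LP} states that
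\[
\E\sum_{z\in P}F(z,P\setminus\{z\})=\int\E F(z,P)\,\mu(dz).
\]
We apply it both to $\Pi$ and, given $(\tau,h)$, to the requests of one content.

\emph{LRU as a timer network.} Let $N_v(t,s)$ be the number of contents that visit $v$ during $[t-s,t)$ in the LRU network. Define the \emph{age}
\[
A_v(t)=\min\{s:\ N_v(t,s)\ge C_v\}.
\]
A content is stored in $v$ just before $t$ if and only if it visited $v$ in $[t-A_v(t),t)$. Hence every content performs exactly its run under the timers $A$. We write $A^{\Pi+X}$ for the ages when a finite set $X$ of deterministic contents is added to $\Pi$. The ages at time $t$ depend only on the requests before $t$.

Let $f_{r,v}(x;a)$ count the requests of $x$ in $[0,1)$, on route $r$, that hit at $v$ under $a$. Define
\[
\Phi_{r,v}(a)=\int f_{r,v}(x;a)\,\nu(dx),\qquad
\Psi_v(a,\theta)=\nu\{x\text{ visits $v$ in $[-\theta,0)$ under }a\}.
\]
Shift invariance and the Mecke formula give
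\begin{equation}\label{eq:palm}
\Psi_v(T,\theta)=g_v(\theta),\qquad \E[V]\hat p_{r,v}=\Phi_{r,v}(T),\qquad
\E[V]p_{r,v}=\int\E f_{r,v}(x;A^{\Pi+x})\,\nu(dx).
\end{equation}

\emph{Locality.} Suppose that the timers $a_u$, $u<v$, are at most $T^*$ on $[t-(v-1)T^*,t]$. Then whether a request at $t$ visits node $v$ is determined by the requests, and by these timers, on that interval. This follows by induction on $v$, since the outcome at a cache $u<v$ is determined by $a_u(t)$ and the visits to $u$ in $[t-T^*,t)$.

\subsection{Bursts}

A \emph{burst} of a content is a maximal sequence of consecutive requests on one route with spacings at most $4\eta$. Its first and last requests are \emph{endpoints}. Under admissible timers, every request of a burst except the first hits at the first cache of the route. We use two further facts.
\begin{itemize}
\item[(B1)] A content has at most $K$ endpoints in $I$. Adding a request never turns an old request into an endpoint.
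\item[(B2)] Let a request at time $s$ visit $u$, and let the timers be admissible at time $s$. If the content has no visit to $u$ in $(s,s+4\eta]$, then $s$ is an endpoint.
\end{itemize}
The bound in (B1) holds because bursts on one route are more than $4\eta$ apart. For (B2), suppose that $s$ does not start a burst. Then $u$ is the first cache of its route, so the next request on that route also visits $u$. Hence $s$ ends a burst.

\begin{lemma}\label{lem:burst}
Let $x$ be a content $y$, or $y$ with one further request. Let $S$ consist of the endpoints of $y$ and the further request, if any. Under admissible timers, the requests outside $S$ hit at the first cache of their route. The nodes visited by the requests in $S$ are determined by $y$, the route of the further request, the order of $S$, and the truth values of the comparisons
\begin{equation}\label{eq:comp}
q-p\le a_u(q),\qquad p<q\text{ in }S,\quad u\text{ a cache on the route of }q .
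\end{equation}
\end{lemma}
\begin{IEEEproof}
The first claim was noted above. For the second, treat the caches in increasing order, and suppose that we know which requests visit $u$. A request $q\in S$ that visits $u$ hits there if and only if $[q-a_u(q),q)$ contains either a member of $S$ that visits $u$, or a request of $y$ on a route starting at $u$. The first condition is decided by \eqref{eq:comp}. Since $a_u(q)>4\eta$, a burst with endpoints $b\le e$ has a request in this window if and only if $b<q$ and $e\ge q-a_u(q)$. So the second condition is decided by the order of $S$ and by \eqref{eq:comp}.
\end{IEEEproof}

Put $\bar h_I(\tau)=\sup_{t\in I}h_+(t-\tau)$ and
\[
\omega_I(\eps)=\sup_{d\in\mathbb R}\ \nu\{x_I\text{ has distinct endpoints $p,q$ with }|q-p-d|\le\eps\}.
\]
The supremum of a function on an interval is at most its average plus its variation there. Integrating over $\tau$ gives
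\begin{equation}\label{eq:hbar}
\int\bar h_I(\tau)\,d\tau\le V+|I|\,\TV(h_+)\le KU,\qquad\text{and also}\quad \bar h_I(\tau)\le U .
\end{equation}

\begin{lemma}\label{lem:near}
Let $y$ be a Poisson process of requests on $I$ with total intensity at most $\bar h$. For every $d$, the probability that $y$ has distinct endpoints $p,q$ with $|q-p-d|\le\eps$ is at most $K\bar h\eps$. Moreover $\omega_I(\eps)\to0$ as $\eps\to0$, and $\omega_I(\eps)\le K\eps$ under (H1).
\end{lemma}
\begin{IEEEproof}
Apply the Mecke formula to $q$. By (B1), $p$ is one of the at most $K$ endpoints of $y\setminus\{q\}$, and each of them leaves an interval of length $2\eps$ for $q$. This proves the first claim and, with \eqref{eq:hbar}, the last. In general, consider the measure on $\mathbb R$ that counts, under $\nu$, the differences of distinct endpoints of $x_I$. It is finite by (B1) and \eqref{eq:mass}. It has no atoms, because requests have intensities. So its mass on intervals of length $2\eps$ tends to zero uniformly.
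\end{IEEEproof}

Let $\delta_I(x)$ be the minimum of $|q-p-T_u|$ over all caches $u$ and all endpoints $p<q$ of $x_I$, with $\min\emptyset=\infty$. Then $\nu\{\delta_I\le\eps\}\le n\,\omega_I(\eps)$. If $\eps\le\eta$ and $\delta_I(x)>\eps$, Lemma~\ref{lem:burst} shows that $x_I$ has the same run under all timers within $\eps$ of $T$.

\subsection{Concentration of the ages}

\begin{lemma}\label{lem:conc}
For each $I$ and $k$ there is a function $\Xi\in(0,\eta]$ of $\Pi$ with the following property. On $\{\Xi<\eta\}$,
\[
|A^{\Pi+X}_v(t)-T_v|\le\Xi\qquad\text{for all $v$, all $t\in I$, and all $X$ with }|X|\le k .
\]
As $\gamma\to\infty$, $\Xi\to0$ in probability, uniformly in the sizes. Under (H1),
\begin{equation}\label{eq:tail}
\Pp\{\Xi\ge\eps\}\le Ke^{-\kappa\gamma\eps^2}\quad(\eps\ge0),\qquad\text{and hence}\quad\E[\Xi^2]\le K/\gamma .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first recall a maximal inequality. Take a Poisson process in the plane with total mean $\mu\le K\gamma$. Let $R$ be the supremum of the absolute centred count over all translates of a quadrant, and let $M$ be the centred total count. Apply Doob's $L^2$ inequality in each coordinate in turn, as in~\cite{Cairoli}, to the exponential of $\vartheta/2$ times the absolute centred count. This gives $\E e^{\vartheta R}\le16\,\E e^{\vartheta|M|}\le32e^{\mu\vartheta^2}$ for $0\le\vartheta\le1$. Hence, for $z\ge0$ in any fixed bounded range,
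\begin{equation}\label{eq:max}
\Pp\{R\ge\gamma z\}\le Ke^{-\kappa\gamma z^2}.
\end{equation}

Let $N^0_v(t,s)$ count the contents of $\Pi$ that visit $v$ in $[t-s,t)$ under $T$. Its mean is $\gamma g_v(s)$. Let $Y(\eps)$ count those with $\delta_{I^+}\le\eps$. Put
\[
R_1=\sup_{t\in I,\ |s-T_v|\le\eta}|N_v^0(t,s)-\gamma g_v(s)|,\qquad R_2=\sup_{\eps\le\eta}|Y(\eps)-\E Y(\eps)| .
\]
The variable $R_2$ satisfies \eqref{eq:max}, as a one-dimensional case. To treat $R_1$, consider the contents with a request in $I^+$, whose number is Poisson with mean at most $K\gamma$. The visits of such a content to $v$ cut $I^+$ into pieces, of which at most $K$ have length at least $5\eta$. The content is not counted in $N_v^0(t,s)$ exactly when one of these long pieces, necessarily unique, has ends $\alpha<t-s$ and $\beta\ge t$. For each $j$, the pairs $(\alpha,\beta)$ of the $j$th long pieces form a Poisson process in the plane. So $N_v^0$ is a Poisson variable minus at most $K$ quadrant counts, and $R_1$ satisfies \eqref{eq:max} too.

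By induction on $v$, we construct for all $I$ a variable $\Xi_v(I)$ that works for the caches $1,\dots,v$. Start with $\Xi_0=0$. Put
\[
\eps=\Xi_{v-1}(I^+),\qquad \zeta=\frac{R_1+R_2+k+1+\gamma n\,\omega_{I^+}(\eps)}{\gamma\rho},\qquad \Xi_v(I)=\min\{\eta,\max(\eps,\zeta)\}.
\]
Suppose that $\Xi_v(I)<\eta$, and let $t\in I$ and $|s-T_v|\le\eta$. By locality, a content with $\delta_{I^+}>\eps$ has the same visits to $v$ in $[t-s,t)$ under $A^{\Pi+X}$ as under $T$. So, in the network fed by $\Pi+X$,
\[
|N_v(t,s)-\gamma g_v(s)|\le R_1+Y(\eps)+k<\gamma\rho\zeta .
\]
The slope of $g_v$ is at least $\rho$, so $N_v(t,T_v-\zeta)<C_v<N_v(t,T_v+\zeta)$. Hence $|A_v^{\Pi+X}(t)-T_v|\le\zeta$, as required.

Take $\Xi=\Xi_n(I)$. Convergence in probability follows by induction from \eqref{eq:max} and Lemma~\ref{lem:near}. Under (H1) we have $\Xi_v(I)\le K\big(\Xi_{v-1}(I^+)+(R_1+R_2+1)/\gamma\big)$, which gives \eqref{eq:tail} by induction.
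\end{IEEEproof}

\emph{Proof of parts (a) and (b).} Take $\Xi$ for $I_0$ and $k=1$. On $\{\Xi<\eta\}$, locality, (B1) and Lemma~\ref{lem:burst} give
\[
|f_{r,v}(x;A^{\Pi+x})-f_{r,v}(x;T)|\le K\,\one\{\delta_{I_0}(x)\le\Xi\}.
\]
On $\{\Xi=\eta\}$ the difference is at most $|x_{[0,1)}|$. The variable $\Xi$ does not depend on $x$, so \eqref{eq:mass} and \eqref{eq:palm} yield
\[
|p_{r,v}-\hat p_{r,v}|\le\Pp\{\Xi=\eta\}+K\,\E[\omega_{I_0}(\Xi)] .
\]
Both parts follow from Lemmas~\ref{lem:near} and~\ref{lem:conc}.

\subsection{The influence of one content}

Let $\bar A_v(t)$ be the point of $[T_v-\eta,T_v+\eta]$ nearest to $A_v^\Pi(t)$. The timers $\bar A$ are stationary and admissible.

\begin{lemma}\label{lem:infl}
Assume (H1). For every node $v\le n+1$ and every $I$ and $k$, uniformly over $|X|\le k$,
\begin{equation}\label{eq:infl}
\int\Pp\{\text{the visits of $x$ to $v$ in $I$ differ under $A^{\Pi+X+x}$ and $A^\Pi$}\}\,\nu(dx)\le\frac K\gamma .
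\end{equation}
Moreover, for every cache $v$,
\begin{align}
\E[V]\,p_{r,v}&=\E\,\Phi_{r,v}(\bar A)+O(1/\gamma),\label{eq:dec1}\\
C_v/\gamma&=\E\,\Psi_v(\bar A,\bar A_v(0))+O(1/\gamma).\label{eq:dec2}
\end{align}
\end{lemma}
\begin{IEEEproof}
For a cache $u$, define
\[
Z_u(t,x)=\sum_s\Pp\big\{\text{exactly one of }A_u^\Pi(t),\ A_u^{\Pi+X+x}(t)\text{ is at least }t-s\big\},
\]
where $s$ ranges over the endpoints of $x$ with $5\eta\le t-s\le T^*$. This quantity depends only on the requests of $x$ before $t$.

\emph{Step 1.} We show that if \eqref{eq:infl} holds at $u$ for all $I$ and $k$, then for all $I$ and $k$,
\begin{equation}\label{eq:Z}
\sup_x\int_IZ_u(t,x)\,dt\le K/\gamma .
\end{equation}
Fix $x$, and compare the networks fed by $\Pi$ and by $\Pi+X+x$. Let $D$ be the number of contents of $\Pi$ whose visits to $u$ in $I^+$ differ in the two networks. By the Mecke formula,
\[
\E D=\gamma\int\Pp\{\text{the visits of $y$ to $u$ in $I^+$ differ under $A^{\Pi+y}$ and $A^{\Pi+X+x+y}$}\}\,\nu(dy).
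\]
Compare both runs of $y$ with its run under $A^\Pi$. Two applications of \eqref{eq:infl} give $\E D\le K$.

By (B1), it is enough to treat one endpoint $s\in I^+$. Let $\sigma$ and $\sigma'$ be the first times $t$ at which, in the respective networks, $C_u$ distinct contents have visited $u$ in $(s,t]$. Then $A_u^\Pi(t)\ge t-s$ if and only if $t\le\sigma$, and likewise for $\sigma'$. Put $\sigma_*=\min(\sigma,\sigma')$. The contribution of $s$ to the integral in \eqref{eq:Z} is at most
\[
\E\big[\,|\sigma-\sigma'|\,\one\{\sigma_*\le\sup I\}\big].
\]
On the event in the indicator, the slower count lacks $j\le D+k+1$ contents at time $\sigma_*$.

Fix a route through $u$. Use the filtration that reveals the one-timers of this route as time passes, and all other contents at once. Then $\sigma_*$ is a stopping time, and $j$ is known at $\sigma_*$. Each later one-timer of the route adds one to both counts. By the strong Markov property of the Poisson process, the conditional mean of $|\sigma-\sigma'|$ is at most $j/(\gamma\rho)$. This proves \eqref{eq:Z}.

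\emph{Step 2.} We prove \eqref{eq:infl} by induction on $v$, for all $I$ and $k$ together. For $v=1$ the visits do not depend on the timers. Let $v>1$, and take $\Xi$ for $I^+$ and $k+1$. Only contents with a request in $I$ matter, so the event $\{\Xi=\eta\}$ contributes $O(1/\gamma)$, by \eqref{eq:mass} and \eqref{eq:tail}. By induction, so does the event that the visits of $x$ to some $u<v$ differ in $I^+$.

Outside these events, suppose that a request at $t\in I$ visits $v$ in only one of the two runs. Then it visits some $u<v$ in both runs and hits there in exactly one. The previous visit $s$ to $u$ is the same in both runs, and exactly one of the two ages is at least $t-s$. In particular $5\eta\le t-s\le T^*$, and $s$ is an endpoint by (B2). The remaining contribution is therefore at most
\[
\sum_{u<v}\int\sum_{(t,r)\in x_I}Z_u(t,x)\,\nu(dx)\le\sum_{u<v}\E\Big[\int\bar h_I(\tau)\,d\tau\Big]\sup_x\int_IZ_u(t,x)\,dt\le\frac K\gamma .
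\]
The first inequality is the Mecke formula for the requests of $x$, since a request at $t$ does not affect $Z_u(t,x)$. The second follows from \eqref{eq:hbar} and \eqref{eq:Z}.

\emph{Step 3.} Take $X=\emptyset$, and take $\Xi$ for $I_0$ and $k=1$. On $\{\Xi<\eta\}$ we have $\bar A=A^\Pi$ on $I_0$. There $f_{r,v}(x;A^{\Pi+x})$ and $f_{r,v}(x;\bar A)$ differ by at most $K$, and only if the visits of $x$ to some node differ in $[0,1]$. The event $\{\Xi=\eta\}$ contributes at most $\E[V]\,\Pp\{\Xi=\eta\}$. So \eqref{eq:dec1} follows from \eqref{eq:palm}, \eqref{eq:tail} and \eqref{eq:infl}.

For \eqref{eq:dec2}, recall that cache $v$ always holds $C_v$ contents. By the Mecke formula,
\[
\frac{C_v}\gamma=\int_0^1\!\int\Pp\{x\text{ visits $v$ in $[t-A_v^{\Pi+x}(t),t)$ under }A^{\Pi+x}\}\,\nu(dx)\,dt .
\]
With $\bar A$ in place of $A^{\Pi+x}$, the right side equals $\E\Psi_v(\bar A,\bar A_v(0))$, by stationarity. On $\{\Xi<\eta\}$ the two events can differ in two ways. Either the visits of $x$ to $v$ differ in $[-T^*,1]$, or the last visit before $t$ is an endpoint as in the definition of $Z_v(t,x)$. The first case costs $O(1/\gamma)$ by \eqref{eq:infl}. So does the second, by \eqref{eq:Z} and \eqref{eq:mass}.

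It remains to treat $\{\Xi=\eta\}$. Let $W$ be the time from $t$ back to the $C_v$th latest one-timer of a fixed route through $v$. Then $A_v^{\Pi+x}(t)\le W$ for all $x$, and $\E[W^2]\le K$. By \eqref{eq:mass}, the event costs at most $\E[V]\,\E[(W+T^*)\one\{\Xi=\eta\}]$. This is $O(1/\gamma)$ by the Cauchy--Schwarz inequality and \eqref{eq:tail}.
\end{IEEEproof}

\subsection{Expansion in the timers}

\begin{lemma}\label{lem:exp}
Assume (H2) and $\Delta>0$. Let $\Phi(a)$ denote either $\Phi_{r_0,v}(a)$ or $\Psi_v(a,\theta)$. There is a functional $L$ on admissible timers, not depending on $\theta$, with the following properties.
\begin{itemize}
\item[(i)] Let $0<\eps\le\eta$. If $a$ is admissible and within $\eps$ of $T$ on $I_0$, and if $|\theta-T_v|\le\eps$, then
\[
|\Phi(a)-\Phi(T)-L(a)|\le K\eps^2+K\eps\,\one\{2\eps\ge\Delta\}.
\]
\item[(ii)] There are numbers $|\psi_u|\le K$ such that $\E L(a)=\sum_u\psi_u\,\E[a_u(0)-T_u]$ for all stationary random admissible timers $a$. In the case of $\Psi_v$, we have $\psi_u=0$ for $u\ge v$.
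\end{itemize}
\end{lemma}
\begin{IEEEproof}
Write $\Phi(a)=\int f(x;a)\,\nu(dx)$, with $\theta$ held fixed. By locality we may restrict all contents to $I_0$. Let $y$ denote the requests in $I_0$ of a content born at $\tau$, and write $\bar h=\bar h_{I_0}(\tau)$.

\emph{Step 1: one request at a time.} Consider the timers that equal $T$ before time $t$ and $a$ after time $t$. Let $d(t,r;y)$ be the change in $f(y+(t,r);\cdot)$ when their value at time $t$ is switched from $T$ to $a(t)$. Summed over the requests of $x$, these changes telescope to $f(x;a)-f(x;T)$. By the Mecke formula,
\begin{equation}\label{eq:tele}
\Phi(a)-\Phi(T)=\sum_r\int d\tau\ \E\int_{I_0}h_r(t-\tau)\,d(t,r;y)\,dt .
\end{equation}
By Lemma~\ref{lem:burst} and (B1), $|d|\le K$.

Given a route $r$, a cache $u$ on it and an endpoint $s$ of $y$, put
\[
t_0=s+T_u,\qquad J=[t_0-3\eta,t_0-\eta),\qquad \chi(t)=\one\{t-s\le a_u(t)\}-\one\{t-s\le T_u\}.
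\]
Call the triple $(r,u,s)$ \emph{active} if $t_0\le1+\eta$ and $y$ has no request on route $r$ in $J$. Let $\sum'$ denote the sum over the at most $K$ active triples. For such a triple, $[t_0-3\eta,t_0+\eta]\subset I_0$, and $\chi$ vanishes unless $|t-t_0|\le\eps$.

Suppose that $d(t,r;y)\neq0$. Then $t<1$, and $y$ has no request on route $r$ in $[t-4\eta,t)$. Also, some comparison \eqref{eq:comp} with $q=t$ has changed. Hence $|t-t_0|\le\eps$ for some active triple with route $r$.

\emph{Step 2: regular contents.} Call $y$ \emph{$\eps$-regular} if both of the following hold.
\begin{itemize}
\item No difference of two distinct endpoints is within $2\eps$ of a number $\pm T_u$ or $\pm T_u\pm T_{u'}$, where $u=u'$ is allowed.
\item For no request $s$ and cache $u$ is $s$ or $s+T_u$ within $2\eps$ of $-T_v$, $0$ or $1$.
\end{itemize}
By Lemma~\ref{lem:near} and a first-moment bound,
\begin{equation}\label{eq:irr}
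\Pp\{y\text{ is not $\eps$-regular}\mid h\}\le K\bar h\,\eps .
\end{equation}
The same bound holds conditionally on one route having no request in a fixed interval, since this only lowers the intensity. In particular, $y$ is a.s.\ regular for all small $\eps$.

Let $y$ be $\eps$-regular and let $2\eps<\Delta$. Take an active triple, a time $t$ with $|t-t_0|\le\eps$, and any timers within $\eps$ of $T$ on $I_0$. We apply Lemma~\ref{lem:burst} to $y+(t,r)$. In each comparison \eqref{eq:comp}, the difference of the two sides is within $2\eps$ of its value for $t=t_0$ and timers $T$. With $u'$ the cache of the comparison, that value is
\[
\begin{array}{ll}
q-p-T_{u'} & \text{for two endpoints $p<q$ of $y$,}\\
s-p+T_u-T_{u'} & \text{for $q=t$ and $p\ne s$,}\\
q-s-T_u-T_{u'} & \text{for $p=t$,}\\
T_u-T_{u'} & \text{for $p=s$ and $q=t$.}
\end{array}
\]
The first three exceed $2\eps$ in absolute value, by regularity. So does the last when $u'\ne u$, because both caches lie on $r$. Regularity also fixes the order of $S$, and it fixes which requests fall in $[0,1)$ and in $[-\theta,0)$.

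Thus $f(y+(t,r);\cdot)$ depends on $t$, $\theta$ and the timers only through the comparison of $t-s$ with the timer of $u$. Let $w=w(y,r,u,s)$ be its value when this comparison is true, minus its value when it is false. Taking timers $T$ and $t$ on either side of $t_0$ shows that $w$ does not depend on $\eps$. So $w$ is defined for almost every $y$, and $|w|\le K$. For a given route, the intervals $|t-t_0|\le\eps$ of different triples are disjoint. We conclude that, for $\eps$-regular $y$ and $2\eps<\Delta$,
\begin{equation}\label{eq:d}
\sum_rh_r(t-\tau)\,d(t,r;y)={\sum}'h_r(t-\tau)\,w\,\chi(t).
\end{equation}

\emph{Step 3: the main term.} Define
\[
L(a)=\int d\tau\ \E\,{\sum}'\,h_r(t_0-\tau)\,w\int\chi(t)\,dt .
\]
It converges absolutely, by \eqref{eq:hbar}. For stationary timers and fixed $s$,
\[
\E\int\chi(t)\,dt=\int\big(\Pp\{a_u(0)-T_u\ge z\}-\one\{z\le0\}\big)\,dz=\E[a_u(0)-T_u].
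\]
Fubini's theorem now gives the formula in (ii). Visits to $v$ do not depend on comparisons at caches $u\ge v$, so for $\Psi_v$ these caches have $w=0$. This proves (ii).

\emph{Step 4: the remainder.} By Step~1 and \eqref{eq:hbar}, both \eqref{eq:tele} and $L(a)$ are $O(\eps)$. This settles (i) when $2\eps\ge\Delta$. Otherwise, \eqref{eq:d} bounds the remainder by $K(E_1+E_2)$, where
\begin{align*}
E_1&=\eps\int d\tau\ \E\Big[\one\{y\text{ is not $\eps$-regular}\}\,{\sum}'\sup_{|z|\le\eta}h_r(t_0+z-\tau)\Big],\\
E_2&=\int_{-\eps}^{\eps}dz\int d\tau\ \E\,{\sum}'\,|h_r(t_0+z-\tau)-h_r(t_0-\tau)| .
\end{align*}
In $E_2$, drop the requirement that $s$ be an endpoint and apply the Mecke formula to $s$. Its intensity is at most $U$, and it vanishes for $s<\tau$. With $\xi=t_0-\tau$, this gives
\begin{equation}\label{eq:E2}
E_2\le K\sum_r\int_{-\eps}^\eps\E\Big[U\int_{6\eta}^\infty|h_r(\xi+z)-h_r(\xi)|\,\exp\Big(-\int_{\xi-3\eta}^{\xi-\eta}h_r\Big)\,d\xi\Big]dz .
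\end{equation}

Suppose first that $\E[U^2]<\infty$. By \eqref{eq:irr} and \eqref{eq:hbar}, $E_1\le K\eps^2\,\E\int\bar h^2d\tau\le K\eps^2$. The inner integral in \eqref{eq:E2} is at most $|z|\,\TV(h_r)$, so $E_2\le K\eps^2$ as well.

Suppose now that the $h_r$ are non-increasing on $[0,\infty)$ and that $\E[U]<\infty$. The interval $J$ of an active triple contains one of the at most $K$ cells $Q=[j\eta,(j+1)\eta)$, $j\in\mathbb Z$, inside $I_0$. This cell has no request on route $r$, and it lies between $\tau$ and $t_0-\eta$. So the supremum in $E_1$ is at most $M_{r,Q}/\eta$, where $M_{r,Q}=\int_Qh_r(t-\tau)\,dt$. Given $h$, the cell has no request on route $r$ with probability $e^{-M_{r,Q}}$. The conditional form of \eqref{eq:irr} gives
\[
E_1\le K\eps\int d\tau\sum_{r,Q}\E\big[M_{r,Q}\,e^{-M_{r,Q}}\,\bar h\,\eps\big]\le K\eps^2 .
\]
In \eqref{eq:E2}, let $\alpha\ge\beta$ be the two values $h_r(\xi)$ and $h_r(\xi+z)$. By monotonicity, the inner integrand is at most
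\[
(\alpha-\beta)e^{-2\eta\alpha}\le\frac{e^{-2\eta\beta}-e^{-2\eta\alpha}}{2\eta}.
\]
The function $e^{-2\eta h_r}$ is monotone on $[0,\infty)$, with values in $[0,1]$. So the inner integral is at most $|z|/(2\eta)$, and again $E_2\le K\eps^2$.
\end{IEEEproof}

\subsection{Proof of part (c)}

If $\Delta=0$, part (b) applies, so let $\Delta>0$. We first expand $g_v$. For $0\le\eps\le\eta$,
\begin{equation}\label{eq:gap}
\E\,\#\{i:\ |G_{v,i}-T_v|\le\eps\}\le K\eps .
\end{equation}
Indeed, by shift invariance, the left side is the $\nu$-integral of the number of such visits in $[0,1)$. By (B2), each of them lies within $\eps$ of $s+T_v$ for an endpoint $s$. The Mecke formula, (B1) and \eqref{eq:hbar} then give \eqref{eq:gap}. Let $m_v=\E\,\#\{i:G_{v,i}>T_v\}\ge\rho$. From \eqref{eq:g} and \eqref{eq:gap},
\begin{equation}\label{eq:gexp}
g_v(T_v+z)=C_v/\gamma+m_vz+O(z^2),\qquad|z|\le\eta .
\end{equation}

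Take $\Xi$ for $I_0$. The timers $\bar A$ are always within $\Xi$ of $T$ on $I_0$, so Lemma~\ref{lem:exp} applies with $a=\bar A$, $\theta=\bar A_v(0)$ and $\eps=\Xi$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, the expected remainder is at most
\[
K\,\E[\Xi^2]+K\sqrt{\E[\Xi^2]\,\Pp\{2\Xi\ge\Delta\}}=O(e_\gamma),\qquad\text{where}\quad e_\gamma=\frac1\gamma+\frac{e^{-\kappa\gamma\Delta^2}}{\sqrt\gamma}.
\]
Put $b_v=\E[\bar A_v(0)-T_v]$. By \eqref{eq:dec2}, Lemma~\ref{lem:exp} and \eqref{eq:gexp},
\[
\frac{C_v}\gamma=\E\,g_v(\bar A_v(0))+\sum_{u<v}\psi_ub_u+O(e_\gamma)=\frac{C_v}\gamma+m_vb_v+\sum_{u<v}\psi_ub_u+O(e_\gamma),
\]
where the $\psi_u$ are those of $\Psi_v$. Since $m_v\ge\rho$, induction on $v$ gives $b_v=O(e_\gamma)$ for all $v$. Finally, \eqref{eq:dec1} and Lemma~\ref{lem:exp} for $\Phi_{r,v}$ give
\[
\E[V]\,p_{r,v}=\Phi_{r,v}(T)+O\Big(\sum_u|b_u|\Big)+O(e_\gamma)=\E[V]\,\hat p_{r,v}+O(e_\gamma).
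\]
This completes the proof of Theorem~\ref{th:main}.

\section{Proof of Theorem~\ref{th:res}}\label{app:res}

In this appendix write $T=T_1$ and $m=m_1$, and note that (H1) and (H2) hold. Under the constant timers, the visits of a content to cache~2 are more than $T$ apart, and their mean number is $m$. Hence $\hat p_2=0$ and $C_2=\gamma m(T-\Delta)$. By adjusting the constants, we may assume that $\gamma$ is large and that $\gamma\Delta^2\le\log\gamma$, since otherwise the claimed lower bound is not positive.

Under $\nu$, the contents with exactly two requests $s<t$ have density
\[
\E[V^2e^{-V}]\int_0^\infty\lambda(z)\lambda(z+t-s)\,dz .
\]
For $t-s\le T^*$ this is at least a constant $q_0>0$. The second request hits at cache~2 under $a$ if $a_1(t)<t-s\le a_2(t)$. So \eqref{eq:dec1} gives
\begin{equation}\label{eq:low}
\E[V]\,p_2\ge q_0\,\E\big[(\bar A_2(0)-\bar A_1(0))^+\big]-\frac K\gamma\ge\frac{q_0\,\Pp\{\Pi\in\mathcal E\}}{\sqrt\gamma}-\frac K\gamma ,
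\end{equation}
where $\mathcal E=\{A_1(0)\le T-\gamma^{-1/2},\ A_2(0)>T\}$.

We bound the probability of $\mathcal E$ by a change of measure. Let $\Pi'$ be obtained from $\Pi$ by deleting each one-timer in $J=[-3T/2,-5T/4)$ independently with probability $\vartheta/\sqrt\gamma$. Here
\[
\vartheta=B_0(1+\sqrt\gamma\,\Delta),\qquad\text{and we put}\quad \delta=\frac{\rho T\vartheta}{16\,\E[V]\sqrt\gamma}.
\]
The constant $B_0$ is chosen last. Both $\vartheta/\sqrt\gamma$ and $\delta$ tend to zero as $\gamma\to\infty$. Primes refer to the network fed by $\Pi'$. Consider the following events.
\begin{enumerate}
\item $N_1(0,T-\gamma^{-1/2})\ge C_1$.
\item $|N_1(t,s)-\gamma g_1(s)|\le B_1\sqrt\gamma$ for all $t\in[-T,0]$ and $|s-T|\le\eta$. This implies $A_1(t)\ge T-B_2/\sqrt\gamma$ on $[-T,0]$, where $B_2=(B_1+1)/\rho$.
\item At most $\gamma mT+B_3\sqrt\gamma$ requests in $[-T,0)$ have no request for the same content in the preceding $T-B_2/\sqrt\gamma$ time units.
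\item At least $\rho T\vartheta\sqrt\gamma/8$ one-timers are deleted.
\item At least $\gamma q_0T\delta/4$ contents have exactly two requests $s<t$, with $t\in[-T,-T/2]$ and $T<t-s\le T+\delta$.
\end{enumerate}

The count in event~1 is Poisson, with mean between $C_1-\E[V]\sqrt\gamma$ and $C_1$. By the central limit theorem, event~1 has probability at least a constant $\pi_0>0$. By the bound \eqref{eq:max} for $R_1$, we can choose $B_1$ so that event~2 fails with probability at most $\pi_0/8$. The count in event~3 has mean at most $\gamma mT+KB_2\sqrt\gamma$, by \eqref{eq:gap}. Its variance is $O(\gamma)$, because each content contributes at most two requests. So we can choose $B_3$ so that event~3 fails with probability at most $\pi_0/8$. The counts in events~4 and~5 are Poisson, and their means diverge and are at least twice the thresholds. Hence, for large $\gamma$, all five events hold with probability at least $\pi_0/2$.

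Suppose that they all hold. The deletion changes no request in $[-T,0)$, and it can only increase $A_1$. Event~1 gives $A_1'(0)\le T-\gamma^{-1/2}$. For $t\in[-T,-T/2]$, the window $[t-T-\delta,t)$ contains $J$. By events~2 and~4,
\[
N_1'(t,T+\delta)\le C_1+\gamma\,\E[V]\,\delta+B_1\sqrt\gamma-\frac{\rho T\vartheta\sqrt\gamma}8=C_1+\Big(B_1-\frac{\rho T\vartheta}{16}\Big)\sqrt\gamma<C_1
\]
if $B_0$ is large. So $A_1'(t)>T+\delta$ for these $t$.

Every miss of cache~1 in $[-T,0)$ under $\Pi'$ is counted in event~3. The second requests in event~5 are counted there too, but we have just shown that they hit. Therefore
\[
N_2'(0,T)\le\gamma mT+B_3\sqrt\gamma-\frac{\gamma q_0T\delta}4<\gamma m(T-\Delta)=C_2 .
\]
The strict inequality holds for large $B_0$, because $\gamma\delta\ge\kappa B_0(\sqrt\gamma+\gamma\Delta)$. Thus $A_2'(0)>T$, and $\Pp\{\Pi'\in\mathcal E\}\ge\pi_0/2$.

Let $N$ be the number of one-timers in $J$. Under $\Pi$ it is Poisson with mean $\mu=\gamma\rho T/4$. With $q=\vartheta/\sqrt\gamma$, the law of $\Pi'$ has density $(1-q)^Ne^{\mu q}$ with respect to the law of $\Pi$. The second moment of this density is $e^{\mu q^2}=e^{\rho T\vartheta^2/4}$. By the Cauchy--Schwarz inequality,
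\[
\Pp\{\Pi\in\mathcal E\}\ge(\pi_0/2)^2\,e^{-\rho T\vartheta^2/4}\ge\kappa\,e^{-K\gamma\Delta^2}.
\]
Together with \eqref{eq:low}, this proves Theorem~\ref{th:res}.

\end{document}
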